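# THE CONNECTIVITY COST OF WORLD MODELS IN ARBITRARY COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model applies all of its actions to one latent state. Recent work shows that generic actions, each sparse in its own basis, need quadratically many connections in any common orthogonal basis. A learned state, however, can be wide and nonlinear. We determine the cost of a shared state when the encoder and decoder are arbitrary functions with full knowledge of the dynamics, and only the bits of the transition weights and the state are charged. For $k\ge2$ Haar orthogonal actions on $\mathbb R^d$, predicting $H$ steps costs $(1+o(1))H\log_2k$ bits whenever $d\ll H\ll d^2$. A subquadratic model therefore cannot compress the action history, and the quadratic cost is unavoidable from horizon $d^2$ on. With a linear readout the cost grows as $d\,k^{(1/2+o(1))H}$ and becomes quadratic after about $2\log_kd$ steps. For every class of mixing orthogonal dynamics, we also bound the cost from both sides by the metric entropy of the class modulo orthogonal changes of basis. At long horizons, arbitrary nonlinear coordinates save the weights of exactly one generic action, to first order.

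## 1 INTRODUCTION

A latent world model encodes an observation, updates the code once per action, and decodes a prediction (Ha & Schmidhuber, 2018). The transition runs at every step of a rollout, so one would like a representation in which it is small. Anonymous (2027) identified an obstacle. Each of $k$ generic symmetric actions is diagonal in its own basis, but a common orthogonal basis removes only about one action's worth of connections.

In that theorem the latent state is a rotation of the true state, and the restriction matters. An encoder that stores $(x,A_1x,\dots,A_kx)$ predicts one step by copying a register, with $O(d)$ connections. Parameter counting does not extend to such models, because the encoder and the decoder can each hold a complete copy of the dynamics. This leaves the motivating question open: can some representation, of any width and any nonlinearity, keep a shared state cheap to update?

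We show that the answer depends on how long the state must persist. Table 1 gives the optimal size, in bits of transition weights plus bits of state. The lower bounds apply to every model that explains a fixed positive fraction of the variance, however small.

| Readout | Horizon | Optimal size |
|---|---|---|
| arbitrary | $H\le d$ | $\Theta(d)$ |
| arbitrary | $d\ll H\ll d^2$ | $(1+o(1))\,H\log_2 k$ |
| linear | $1\ll H\le2\log_kd$ | $d\,k^{(1/2+o(1))H}$ |
| linear | $H\ge(2+\varepsilon)\log_kd$ | $\Omega(d^2)$ |
| either | $H\ge d^{2+\varepsilon}$ | $\Theta(d^2\log H)$ |

*Table 1: The cost of predicting $k$ Haar orthogonal actions. The encoder and the transition may be nonlinear in every row.*

Our contributions are the following.

- We prove the laws in Table 1. Up to a logarithm, they also give the number of connections in a finite-precision network of any depth and width.
- We prove a trade-off between state size, readout width and horizon for all subquadratic architectures, with the optimal exponential rate.
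- We show that for every mixing class of environments, the cost at long horizons is governed by the class modulo orthogonal conjugation. This recovers the coefficient $k-1$ of the linear theory under arbitrary coordinates.

## 2 BACKGROUND & MOTIVATION

The closest work is Anonymous (2027), which treats one-step error under an orthogonal change of basis. Realization theory determines the minimal state dimension of a switched linear model (Petreczky et al., 2013), which is at most $d$ here. Metric-entropy bounds for recurrent networks (Hutter et al., 2022) charge for the whole network, including its readout. None of these results bounds a transition placed between an unrestricted encoder and decoder.

Moving work out of the transition can help. Predictive state representations store predictions for future action sequences (Littman et al., 2001), and wide sparse codes can simplify latent dynamics (Kuang et al., 2026). Our upper bound combines stored predictions with a record of past actions. Our lower bounds show that, below quadratic size, this combination is essentially optimal.

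The proofs compare many environments served by the same transition. They use the classical principle that a low-dimensional feature space cannot fit many nearly orthogonal targets (Barron, 1993; Kamath et al., 2020). Decorrelation under random words was used for statistical-query bounds on semiautomata by Giapitzakis et al. (2025).

Our decorrelation estimates build on Pisier (2014), who found $e^{\Omega(kd^2)}$ pairwise separated quantum expanders when $k$ is large. Lemma 2 uses the truncation and Cauchy–Schwarz steps of his Lemma 1.11. Combining them with strong convergence gives the optimal decay rate for every $k\ge2$. Lemma 3 is a version of his Lemma 1.12 for conjugation orbits, with exponent $1/2$ in place of $1/4$. The sharp constants in our results require both changes.

## 3 SETUP

**Environment.** Fix $k\ge2$ and let $\mathcal A=(A_1,\dots,A_k)\in O(d)^k$. We use orthogonal actions because they neither amplify nor erase the state during a long rollout. Each has at most $2d$ nonzero entries in its own real normal form. A *Haar family* has independent Haar-distributed actions.

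For a word $w=a_1\cdots a_H$, write $A_w=A_{a_H}\cdots A_{a_1}$. The task is to predict $A_wx$, where $x\in S^{d-1}$ and $w\in[k]^H$ are uniform and independent. Logarithms are in base 2.

**Architectures.** An architecture consists of:

- a finite set $\Theta$ of weight settings and a finite set $Z$ of states;
- transitions $F_\theta:[k]\times Z\to Z$;
- feature maps $g_\theta:Z\to\mathbb R^N$.

Transitions may also depend on time and on a random seed of fixed law, independent of $(x,w)$. Put $W=\log|\Theta|$ and $K=\log|Z|$. The *size* of the architecture is $W+K$.

After seeing $\mathcal A$, one chooses weights $\theta$, any measurable encoder $\phi:S^{d-1}\to Z$, and any matrix $D\in\mathbb R^{d\times N}$. The rollout is $z_0=\phi(x)$, $z_t=F_\theta(a_t,z_{t-1})$. The best explained variance is
$$R_H(\mathcal A)=\sup_{\theta,\phi,D}\Big(1-\mathbb E\,\|A_wx-Dg_\theta(z_H)\|^2\Big)\in[0,1].$$
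This function is lower semicontinuous, hence measurable. Some limit on precision is necessary, since one real number can store any action history.

**Readouts.** One-hot features, with $N=2^K$, allow every decoder $Z\to\mathbb R^d$. We call this an *arbitrary readout*. We speak of a *linear readout* when $N\le K$, which covers every linear map applied to a vector of stored numbers.

Fix $r\in(0,1)$. Let $S_{\rm any}(H)$ and $S_{\rm lin}(H)$ be the least sizes of architectures of the two kinds for which a Haar family has $R_H(\mathcal A)>r$ with probability at least $1/2$.

**Connections.** A *$b$-bit network* updates a vector of state units by one acyclic circuit per action. Each gate applies an operation from a fixed finite list, which includes summation, to its weighted inputs. Weights, biases and outputs are $b$-bit fixed-point numbers, with half of the bits fractional. Wires and biases count as connections, and every unit or gate meets at least one. Let $B_{\rm any}(\mathcal A,H)$ and $B_{\rm lin}(\mathcal A,H)$ be the fewest connections with which some network explains more than $r$ of the variance for $\mathcal A$.

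Constants $c,C>0$ may depend on $k,r,\varepsilon$, but never on $d$, $H$ or the architecture.

## 4 OBSTRUCTION

We state the growth laws first, and then the inequality behind their lower bounds.

### 4.1 CONNECTION GROWTH

**Theorem 1 (Cost of a persistent state).** *Fix $k\ge2$ and $r,\varepsilon\in(0,1)$. For all large $d$ and all $H\ge1$,*
$$c\min\{d+H,\ d^2\}\le S_{\rm any}(H)\le C\min\{d+H,\ d^2\log(2H)\},$$
$$c\min\{d\,k^{(1-\varepsilon)H/2},\ d^2\}\le S_{\rm lin}(H)\le C\min\{d\,k^{H/2},\ d^2\log(2H)\}.$$
*If $H/d\to\infty$ and $H/d^2\to0$, then*
$$S_{\rm any}(H)=(1+o(1))\,H\log k.$$

*Proof sketch.* An arbitrary decoder can replay a stored history. For a linear readout, the encoder precomputes all outcomes of the first $H/2$ actions. The transition selects the right one and moves it to a register indexed by the remaining actions, and the readout applies their product. The lower bounds follow from Theorem 2. The full proof is in Appendix B. □

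**Corollary 1 (Connections).** *Fix $\alpha>0$ and let $b=\lceil C_0\log d\rceil$, with $C_0$ a sufficiently large constant. For each $H\le d^\alpha$, a Haar family satisfies, with probability $1-o(1)$,*
$$\frac{c\min\{d+H,\,d^2\}}{\log d}\le B_{\rm any}(\mathcal A,H)\le C\min\{d+H,\,d^2\},$$
$$\frac{c\min\{d\,k^{(1-\varepsilon)H/2},\,d^2\}}{\log d}\le B_{\rm lin}(\mathcal A,H)\le C\min\{d\,k^{H/2},\,d^2\}.$$
*The constants may also depend on $C_0$ and the list of gates.*

The wiring, depth and width may all be chosen after seeing $\mathcal A$. At any fixed horizon, sharing a state costs only $O(d)$ connections. The quadratic cost comes from keeping that state valid over many steps.

**Symmetric actions.** The lower bounds transfer to a class of symmetric families. On $\mathbb R^{2d}$, put $A_0=I$ and $M_a=\left(\begin{smallmatrix}0&A_a^\top\\A_a&0\end{smallmatrix}\right)$ for $0\le a\le k$. These matrices are symmetric, and $M_0M_a(x,0)=(A_ax,0)$. A model that is accurate for them on all unit initial states and all words of length $2H$ thus gives a model of the same size for $\mathcal A$ at horizon $H$.

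### 4.2 PREDICTION AT A FINITE BUDGET

**Theorem 2 (Finite-budget trade-off).** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. There are $c,C>0$ and a sequence $\pi_d\to0$ with the following property. For every $H$ and every architecture with $W+K\le cd^2$, a Haar family satisfies*
$$R_H(\mathcal A)^2\le C\,\frac{N\,(K+d)}{d^2\,k^{(1-\varepsilon)H}}+e^{-cd^2}\tag{1}$$
*with probability at least $1-\pi_d$.*

*Proof sketch.* Otherwise the architecture succeeds on $e^{\Omega(d^2)}$ families whose trajectories decorrelate pairwise at rate $k^{-(1-\varepsilon)H/2}$. Many of them use the same weights and assign the same codes to about $d^2/(K+d)$ orthonormal test states. Their latent rollouts are then identical, so one set of $N$ features must fit all their nearly orthogonal targets. The full proof is in Appendix A. □

The weight budget $W$ does not appear in (1). A subquadratic number of weights therefore does not change the trade-off
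$$NK\gtrsim d^2k^{(1-\varepsilon)H}$$
needed to explain a fixed fraction of the variance. For $H\le d$, Proposition 1 in Appendix B achieves $NK=O(d^2k^H)$ with no weights at all, at every split $K\asymp dk^j$, $N\asymp dk^{H-j}$.

## 5 COMPATIBILITY

We now replace Haar families by a general class and ask what makes it cheap to predict.

### 5.1 STRUCTURED CLASSES

For two families, define a contraction on $d\times d$ matrices with the Frobenius norm:
$$T_{\mathcal A,\mathcal A'}(X)=\frac1k\sum_{a=1}^kA_aXA_a'^\top,\qquad\text{so that}\qquad T^H_{\mathcal A,\mathcal A'}(X)=\mathbb E_w\,A_wXA_w'^\top .$$
For an integer $\tau\ge1$, call $\mathcal A$ *$\tau$-mixing* if $\|T_{\mathcal A,\mathcal A}^\tau X\|_F\le\frac12\|X\|_F$ for all traceless $X$. This is a quantitative form of irreducibility. Haar families satisfy it with a constant $\tau$ and probability $1-o(1)$.

Define the pseudometric
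$$\operatorname{dist}(\mathcal A,\mathcal A')=\min_{Q\in O(d),\ \sigma=\pm1}\Big(\frac1{kd}\sum_a\|A_a-\sigma QA'_aQ^\top\|_F^2\Big)^{1/2}.$$
Let $\operatorname{Ent}_{\mathcal C}(\delta)$ be the logarithm of the least number of closed $\delta$-balls in $O(d)^k$ that cover a class $\mathcal C$.

**Theorem 3 (Reduction to orthogonal coordinates).** *Let $\mathcal C$ be any nonempty class of $\tau$-mixing families, and let $H\ge1$ and $r\in(0,1)$.*

*(a) If an architecture has $R_H>r$ on all of $\mathcal C$, then with $\kappa=K+\log(2/r^2)$,*
$$W+K+\kappa\ \ge\ \operatorname{Ent}_{\mathcal C}\Big(68\sqrt{\tau\kappa/H}\Big).$$

*(b) Some architecture with a linear readout has $R_H>r$ on all of $\mathcal C$ and*
$$W\le1+\operatorname{Ent}_{\mathcal C}\Big(\sqrt{\tfrac{1-r}{20\tau H}}\Big),\qquad K\le d\log\tfrac{9(H+1)}{\sqrt{1-r}}.$$

*Proof sketch.* For fixed $\tau$, families at distance $\delta$ track each other for about $\delta^{-2}$ steps and decorrelate exponentially afterwards. The first fact gives (b). The second, with the counting argument of Theorem 2, gives (a). See Appendix C. □

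So when the state is small compared with this entropy, the weights need enough bits to identify the dynamics up to an orthogonal basis, whatever the encoder and decoder do. A fixed sparse envelope, as in Anonymous (2027), is one way to make the entropy small: $B$ permitted entries give $\operatorname{Ent}_{\mathcal C}(\delta)\le B\log(C/\delta)$ for $\delta\le1$.

### 5.2 THE COEFFICIENT $k-1$

**Corollary 2 (Coordinates absorb one action).** *Let $d\to\infty$. If $H\ge d^{2+\varepsilon}$, then $S_{\rm any}(H)$ and $S_{\rm lin}(H)$ are both $\Theta(d^2\log H)$.*

*Suppose further that $\log H/\log d\to\infty$. Among architectures with $K=o(d^2\log H)$ and $\Pr[R_H>r]\ge1/2$, the least weight budget is*
$$W=(1+o(1))\,(k-1)\cdot\frac{d(d-1)}2\cdot\frac{\log H}2$$
*for either kind of readout.*

The weights describe $k-1$ actions, each with $d(d-1)/2$ parameters, to precision $H^{-1/2}$. A change of orthogonal basis already saves the remaining action. To first order, no encoder and decoder save more.

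## 6 CONCLUSION

The quadratic cost of a shared state survives arbitrary nonlinear coordinates, once the horizon is long enough. It sets in at horizon of order $d^2$ for arbitrary decoders and near $2\log_kd$ for linear readouts. Below quadratic size, storing precomputed futures and past actions is essentially optimal.

Some gaps remain. There is an $\varepsilon$ in the exponent for linear readouts, a logarithm between bits and connections, and a factor $\log H$ between the onset of quadratic cost and horizon $d^{2+\varepsilon}$. The results concern norm-preserving actions and do not cover products of Gaussian symmetric matrices.

## REFERENCES

Anonymous. The connectivity cost of shared coordinates in world models. Submitted to ICLR, 2027.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

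C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. *Invent. Math.* 237, 2024. arXiv:2012.08759.

C.-F. Chen, J. Garza-Vargas, and R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593, 2024.

G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. Preprint, 2025.

D. Ha and J. Schmidhuber. Recurrent world models facilitate policy evolution. *NeurIPS*, 2018.

U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.* 50, 1979.

C. Hutter, R. Gül, and H. Bölcskei. Metric entropy limits on recurrent neural network learning of linear dynamical systems. *Appl. Comput. Harmon. Anal.*, 2022. arXiv:2105.02556.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

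Y. Kuang, Y. Dagade, Q. Le Lidec, L. Maes, R. Balestriero, and Y. LeCun. LpWM: A case for sparse representations in world models. arXiv:2608.22764, 2026.

M. Littman, R. Sutton, and S. Singh. Predictive representations of state. *NeurIPS*, 2001.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

M. Petreczky, L. Bako, and J. H. van Schuppen. Realization theory of discrete-time linear switched systems. *Automatica*, 2013. arXiv:1103.1343.

G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16, 2014. arXiv:1209.2059.

S. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43, 1998.

## A PROOF OF THE FINITE-BUDGET TRADE-OFF

### A.1 HOW MANY FAMILIES ONE ARCHITECTURE CAN SERVE

**Lemma 1 (Capacity).** *Suppose an architecture has $R_H(\mathcal A^j)>\rho\ge0$ for $j=1,\dots,n$, and $\|T^H_{\mathcal A^j,\mathcal A^l}\|\le\eta$ whenever $j\ne l$. Then for every integer $1\le m\le d$,*
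$$\rho^2\le\frac{\min\{N,2^K\}}m\Big(\eta^2+\frac{2^{W+mK}}n\Big).$$

*Proof.* For each $j$, choose $(\theta_j,\phi_j,D_j)$ with score above $\rho$. Every vector of a uniformly random orthonormal $m$-frame is uniform on the sphere. Hence there is an orthonormal frame $x^j_1,\dots,x^j_m$ on which the average score of this model exceeds $\rho$.

Give $j$ the label $(\theta_j,\phi_j(x_1^j),\dots,\phi_j(x_m^j))$. Some $n'\ge n2^{-W-mK}$ indices share a label, and we keep only these. Write $\theta$ for their common weights.

Work in $L^2$ of the independent variables $i\in[m]$ (uniform), $w$ and the seed. Start model $j$ at $x_i^j$. Because the labels agree, the final state $z_H$ is the same random variable for every retained $j$. Let $P$ be the orthogonal projection onto the span of the coordinates of $g_\theta(z_H)$. Its rank is at most $\min\{N,2^K\}$.

Let $y^j=A^j_wx^j_i$, with coordinates $y^j_p\in L^2$, and put $G_j=\sum_{p=1}^dy_p^j\otimes y_p^j$. The coordinates of every prediction lie in the range of $P$, and $\sum_p\|y^j_p\|^2=1$. Therefore
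$$\rho<\sum_p\|Py^j_p\|^2=\operatorname{tr}(PG_j).$$
Averaging over the retained $j$ and applying Cauchy–Schwarz gives
$$\rho^2\le\operatorname{rank}(P)\cdot\frac1{n'^2}\sum_{j,l}\operatorname{tr}(G_jG_l).$$
Finally,
$$\operatorname{tr}(G_jG_l)=\big\|\mathbb E\,y^j(y^l)^\top\big\|_F^2=\Big\|T^H_{\mathcal A^j,\mathcal A^l}\Big(\frac1m\sum_ix_i^j(x_i^l)^\top\Big)\Big\|_F^2 .$$
The argument of $T^H$ has squared norm $1/m$. So this quantity is at most $\eta^2/m$ for $j\ne l$ and at most $1/m$ for $j=l$. Substituting proves the lemma. □

### A.2 RANDOM-MATRIX INGREDIENTS

Let $u_1,\dots,u_k$ be the generators of the free group in its regular representation. For a fixed $L$, put $\nu_L=\|k^{-L}\sum_{|w|=L}u_w\|$. We use four known facts.

**(F1)** $\nu_L\le(L+1)k^{-L/2}$. This is the inequality of Haagerup (1979), applied to $k^L$ distinct reduced words of length $L$.

**(F2)** For a Haar family, the norm of $T^L_{\mathcal A,\mathcal A}$ on traceless matrices converges in probability to $\nu_L$. This is strong asymptotic freeness of the matrices $A_a\otimes A_a$ on the complement of the $O(d)$-fixed vectors (Bordenave & Collins, 2024, Theorem 2 and Corollary 3, in the orthogonal version of their Section 3.5).

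**(F3)** Fix $\gamma>0$. For a noncommutative polynomial $p$ of degree $L$ with $d\times d$ coefficients, a Haar family has $\|p(\mathcal A)\|\le(1+\gamma)\|p(u)\|$ with probability $1-o(1)$. The $o(1)$ does not depend on the coefficients (Chen et al., 2024, Theorem 1.5).

**(F4)** Let $d\ge3$. If $f$ is $\ell$-Lipschitz on a connected component of $O(d)^n$, for the $\ell_2$-sum of Frobenius metrics, then on that component $\Pr[f\ge\mathbb Ef+t]\le e^{-c_1dt^2/\ell^2}$. The constant $c_1>0$ is absolute (Meckes, 2019, Theorem 5.17).

Given $\varepsilon$, fix $L$ with $5(L+2)\le k^{\varepsilon L/2}$. Set $\lambda=(L+2)k^{-L/2}$, so that
$$5\lambda\le k^{-(1-\varepsilon)L/2}.\tag{2}$$
Let $\mathcal T$ be the set of families for which $T^L_{\mathcal A,\mathcal A}$ has norm at most $\lambda$ on traceless matrices. By (F1) and (F2), $\Pr[\mathcal T]\to1$. Every member of $\mathcal T$ is $L$-mixing.

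### A.3 DECORRELATION

We need the failure probability to be exponentially small in $d^2$. Restricting to $\mathcal T$ makes this possible.

**Lemma 2 (Decorrelation).** *There is $c_0>0$ such that, for large $d$, independent Haar families satisfy*
$$\Pr\big[\mathcal A,\mathcal A'\in\mathcal T\ \text{and}\ \|T^L_{\mathcal A,\mathcal A'}\|>5\lambda\big]\le e^{-c_0d^2}.$$

*Proof.* Write $T=T_{\mathcal A,\mathcal A'}$. We treat the small and the large singular values of the input separately.

*Small singular values.* Define
$$f(\mathcal A,\mathcal A')=\max\Big\{\|T^LX\|_F:\ \|X\|_F\le1,\ \|X\|_{\rm op}\le\frac1{\lambda\sqrt d}\Big\}.$$
Condition on $\mathcal A'$. By Fell's absorption principle, $\|k^{-L}\sum_wA'_w\otimes u_w\|=\nu_L$. Hence (F1) and (F3), with $\gamma=1/(L+1)$, give $f\le\|T^L\|\le\lambda$ with probability $1-o(1)$.

We always have $f\le1$, and each component of $O(d)^{2k}$ has probability $2^{-2k}$. So for large $d$ the mean of $f$ on every component is at most $2\lambda$.

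Move $(\mathcal A,\mathcal A')$ by a distance $\Delta$. Telescoping over the $2L$ orthogonal factors shows that $A_wXA_w'^\top$ moves by at most $2L\Delta\|X\|_{\rm op}$ in Frobenius norm. Thus $f$ is $2L/(\lambda\sqrt d)$-Lipschitz, and (F4) yields
$$\Pr[f>3\lambda]\le e^{-c_0d^2},\qquad c_0=\frac{c_1\lambda^4}{4L^2}.$$

*Large singular values.* Let $\mathcal A,\mathcal A'\in\mathcal T$. Let $X=U\Sigma V^\top$ be a singular value decomposition with $\|X\|_F\le1$ and all nonzero singular values above $1/(\lambda\sqrt d)$. Then $\operatorname{tr}\Sigma\le\lambda\sqrt d$.

Let $Y=\tilde U\tilde\Sigma\tilde V^\top$ be any matrix with $\|Y\|_F=1$, so that $\operatorname{tr}\tilde\Sigma\le\sqrt d$. We have
$$\langle Y,T^LX\rangle=\mathbb E_w\big\langle\tilde\Sigma^{1/2}\tilde U^\top A_wU\Sigma^{1/2},\ \tilde\Sigma^{1/2}\tilde V^\top A'_wV\Sigma^{1/2}\big\rangle .$$
The mean squared norm of the first factor equals
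$$\big\langle\tilde U\tilde\Sigma\tilde U^\top,\ T^L_{\mathcal A,\mathcal A}(U\Sigma U^\top)\big\rangle\le\frac{\operatorname{tr}\Sigma\,\operatorname{tr}\tilde\Sigma}d+\lambda\le2\lambda,$$
where we split $U\Sigma U^\top$ into its scalar and traceless parts. The second factor obeys the same bound because $\mathcal A'\in\mathcal T$. Cauchy–Schwarz gives $\|T^LX\|_F\le2\lambda$.

Every matrix of Frobenius norm at most one is a sum of one matrix of each kind. So $\|T^L\|\le f+2\lambda$ on $\mathcal T\times\mathcal T$, and the lemma follows. □

### A.4 FULL PROOF OF THEOREM 2

Take $c=\min\{1,c_0/11\}$ and $C=2k^L/c$. Let $\rho$ be the square root of the right side of (1), and put
$$\mathcal G=\{\mathcal A\in\mathcal T:R_H(\mathcal A)>\rho\}.$$
We show that $\Pr[\mathcal G]<e^{-cd^2}$ once $d$ exceeds a threshold depending only on $k$ and $\varepsilon$. The theorem then holds with $\pi_d=\Pr[\mathcal T^c]+e^{-cd^2}$ above the threshold and $\pi_d=1$ below it.

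Suppose instead that $\Pr[\mathcal G]\ge e^{-cd^2}$. Draw $n=\lceil e^{4cd^2}\rceil$ independent Haar families conditioned on $\mathcal G$. By Lemma 2, the expected number of ordered pairs of distinct indices with $\|T^L\|>5\lambda$ is at most
$$n^2e^{2cd^2}e^{-c_0d^2}\le4e^{-cd^2}<1.$$
Fix a draw with no such pair. Since $T$ is a contraction, (2) shows that every pair satisfies
$$\|T^H\|^2\le(5\lambda)^{2\lfloor H/L\rfloor}\le k^Lk^{-(1-\varepsilon)H}.$$

Choose $m=\max\{1,\lfloor cd^2/(K+d)\rfloor\}$. Then $m\le d$, $mK\le cd^2$ and $m\ge cd^2/(2(K+d))$. Lemma 1 gives
$$\rho^2\le\frac Nm\,k^Lk^{-(1-\varepsilon)H}+\frac{2^{W+K+mK}}n\le C\frac{N(K+d)}{d^2k^{(1-\varepsilon)H}}+e^{-2cd^2}<\rho^2,$$
a contradiction. □

## B PROOF OF THE GROWTH LAWS

### B.1 STORED FUTURES AND PASTS

**Proposition 1.** *For each $0\le j\le H$ there is an architecture with*
$$W=0,\qquad K\le Cdk^j+(H-j)\log k,\qquad N\le2dk^{H-j}$$
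*and $R_H(\mathcal A)>r$ for every $\mathcal A\in O(d)^k$. It also has a register form with a linear readout, using $O(d(k^j+k^{H-j}))$ bits and connections.*

*Proof.* First we fix a quantizer $q$. Round each coordinate of $\sqrt d\,x$ to a grid of spacing $\zeta$, set it to zero if its magnitude exceeds $1/\zeta$, and rescale by $1/\sqrt d$. These coordinates have fourth moment at most 3, so $\mathbb E\|x-q(x)\|^2\le4\zeta^2$. Choose $\zeta$ so that this is below $1-r$. A quantized vector then takes $O(d)$ bits.

The state has vector registers $f_u$ and $f'_u$ for words with $|u|\le j$, and $p_v$ for $1\le|v|\le H-j$. The encoder sets $f_u=q(A_ux)$ for all $u$, sets $f'_u=q(A_ux)$ for $|u|=j$, and sets every other register to zero. Action $a$ performs the simultaneous copies
$$f_u\leftarrow f_{au},\qquad f'_u\leftarrow f'_{au},\qquad p_a\leftarrow f'_\varnothing,\qquad p_{va}\leftarrow p_v$$
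wherever both registers exist, and clears all other registers. The readout is $f_\varnothing+\sum_vA_vp_v$.

After a word $u$ of length at most $j$, we have $f_\varnothing=q(A_ux)$ and all $p_v$ vanish. After a longer word $uv$ with $|u|=j$, we have $f_\varnothing=0$ and $p_v=q(A_ux)$, and the other $p$-registers vanish. Since $A_v$ is orthogonal and $A_ux$ is uniform, the mean squared error is below $1-r$ at every time up to $H$. This is the register form.

At most one $p$-register is ever nonzero, so it suffices to store its content and its index. This gives the bound on $K$. The features are the coordinates of $f_\varnothing$ and of all the $p_v$, which gives the bound on $N$. □

### B.2 FULL PROOF OF THEOREM 1

*Upper bounds.* Proposition 1 with $j=0$ gives $S_{\rm any}(H)\le H\log k+Cd$. Its register form with $j=\lceil H/2\rceil$ gives $S_{\rm lin}(H)\le Cdk^{H/2}$. The bound $Cd^2\log(2H)$ follows from Theorem 3(b) with $\mathcal C=\mathcal T$ and Lemma 5, both proved in Appendix C.

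*Lower bounds.* We first show that every architecture and family satisfy
$$R_H\le2(K+2)/d.\tag{3}$$
The target $y=A_wx$ is uniform on the sphere, and the prediction $\hat y$ is a multiple of one of at most $2^K$ unit vectors $e_z$. Hence
$$1-\|y-\hat y\|^2=2\langle y,\hat y\rangle-\|\hat y\|^2\le\max_z\langle y,e_z\rangle^2.$$
The tail bound $\Pr[\langle y,e_z\rangle^2\ge t]\le2e^{-dt/2}$, a union bound and integration give (3).

Now take an architecture with $\Pr[R_H>r]>\pi_d$. If $W+K>cd^2$, all the claimed lower bounds hold. Otherwise some family satisfies both $R_H>r$ and (1). For large $d$, (3) and (1) then imply
$$K\ge rd/4\qquad\text{and}\qquad NK\ge c'd^2k^{(1-\varepsilon)H}.$$

With a linear readout, $N\le K$, so $K\ge\sqrt{c'}\,d\,k^{(1-\varepsilon)H/2}$.

With an arbitrary readout, $N=2^K$ and $K\le d^2$, so
$$K\ge(1-\varepsilon)H\log k-C'.$$
Together with $K\ge rd/4$, this gives $K\ge c''(d+H)$. When $d\ll H\ll d^2$, the argument applies for each fixed $\varepsilon$. Letting $\varepsilon\to0$ gives the sharp asymptotic. □

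### B.3 PROOF OF COROLLARY 1

A network with at most $B\le d^2$ connections has at most $2B$ units and gates. It can be described in $O(B(b+\log B))$ bits, and its state fits in $2Bb$ bits. All such networks therefore form a single architecture of size $O(B\log d)$, in which $\theta$ specifies both the wiring and the weights. Section B.2 shows that an architecture below the lower bounds of Theorem 1 succeeds with probability at most $\pi_d$. This proves the lower bounds.

For the upper bounds we use three networks.

- The first holds $x$ in $d$ units and writes the action labels into a shift register. It has $O(d+H)$ connections.
- The second is the register form of Proposition 1 with $j=\lceil H/2\rceil$, where $q$ is now rounding to $b$ bits.
- The third applies the rounded matrices $A_a$, using $kd^2$ connections. Its error is $O(dH2^{-b/2})=o(1)$ if $C_0>2(1+\alpha)$. □

## C COMPATIBILITY RESULTS

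Put $J=I/\sqrt d$. For a matrix $M_w$ that depends on a uniform word of length $t$, write $[M_w]_t=(\mathbb E_w\|M_w\|_F^2)^{1/2}$.

### C.1 DISTANT FAMILIES DECORRELATE

**Lemma 3.** *If $\mathcal A$ is $\tau$-mixing, then every $\mathcal A'\in O(d)^k$ satisfies*
$$\|T^{\tau+1}_{\mathcal A,\mathcal A'}\|^2\le1-\big(\operatorname{dist}(\mathcal A,\mathcal A')/34\big)^2.$$

*Proof.* We begin with a consequence of mixing. Let $P=\beta J+P^0$ have unit norm, with $P^0$ traceless, and let $\sigma=\pm1$ satisfy $\sigma\beta=|\beta|$. For every matrix $Y$,
$$[A_wPA_w^\top-Y]_\tau^2\ge\|P\|_F^2-\|T^\tau_{\mathcal A,\mathcal A}P\|_F^2\ge\tfrac34\|P^0\|_F^2 .$$
Also $\|P-\sigma J\|_F^2=2-2|\beta|\le2\|P^0\|_F^2$. Therefore
$$\|P-\sigma J\|_F\le2\,[A_wPA_w^\top-Y]_\tau.\tag{4}$$

Write $T=T_{\mathcal A,\mathcal A'}$ and $\|T^{\tau+1}\|^2=1-\eta^2$. Choose a unit matrix $X_0$ that attains this norm, and let $X_t=T^tX_0$. For $0\le s\le t\le\tau+1$, the variance identity gives
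$$[A_wX_sA_w'^\top-X_t]_{t-s}^2=\|X_s\|_F^2-\|X_t\|_F^2\le\eta^2.\tag{5}$$

Take a polar decomposition $X_0=PO$, with $P\succeq0$ and $O$ orthogonal. The map $X\mapsto(XX^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981). So (5) gives
$$[A_wPA_w^\top-(X_\tau X_\tau^\top)^{1/2}]_\tau\le\sqrt2\,\eta,$$
and (4) gives $\|P-J\|_F\le3\eta$. Replace $A'_a$ by $OA'_aO^\top$ and $X_t$ by $X_tO^\top$. This preserves the distance and (5), and now $\|X_0-J\|_F\le3\eta$.

For $t\in\{1,\tau\}$, (5) then gives $[A_wA_w'^\top J-X_t]_t\le4\eta$. Some word does at least as well as this average, so there is an orthogonal $U_t$ with
$$\|U_tJ-X_t\|_F\le4\eta,\qquad[(A_wA_w'^\top-U_t)J]_t\le8\eta.\tag{6}$$

Applying (5) with $s=1$ and $t=\tau+1$, we get $[A_wU_1JA_w'^\top-X_{\tau+1}]_\tau\le5\eta$. Now write
$$A_wU_1A_w'^\top=(A_wU_1A_w^\top)(A_wA_w'^\top).$$
Replace the last factor by $U_\tau$ using (6), and multiply on the right by $U_\tau^\top$. This yields
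$$[A_w(U_1J)A_w^\top-X_{\tau+1}U_\tau^\top]_\tau\le13\eta.$$
By (4), $\|U_1J-\sigma J\|_F\le26\eta$ for some sign $\sigma$. Combining this with (6) at $t=1$,
$$\operatorname{dist}(\mathcal A,\mathcal A')\le[(A_aA_a'^\top-\sigma I)J]_1\le34\eta.\qquad\square$$

### C.2 NEARBY FAMILIES TRACK EACH OTHER

**Lemma 4.** *Let $\mathcal A$ be $\tau$-mixing, and let $\mathcal A'\in O(d)^k$ satisfy $\frac1{kd}\sum_a\|A_a-A'_a\|_F^2=\delta^2$. Then at horizon $H$,*
$$\mathbb E\|A_wx-A'_wx\|^2\le5\tau H\delta^2.$$

*Proof.* Write $T=T_{\mathcal A,\mathcal A'}$ and $T_0=T_{\mathcal A,\mathcal A}$. Let $X_t=T^tJ=\beta_tJ+Y_t$, with $Y_t$ traceless. The error in question equals $2(1-\beta_H)$.

Since $\|X_t\|_{\rm op}\le d^{-1/2}$, we have $\|(T-T_0)X_t\|_F\le\delta$. So $Y_{t+1}$ differs from $T_0Y_t$ by a traceless matrix of norm at most $\delta$. As $Y_0=0$, mixing gives
$$\|Y_t\|_F\le\delta\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor}=2\tau\delta.$$
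Moreover $\langle J,TJ\rangle=1-\delta^2/2$, $\|T^*J-J\|_F\le\delta$ and $\beta_t\le1$. Therefore
$$\beta_{t+1}=\beta_t(1-\delta^2/2)+\langle T^*J-J,\,Y_t\rangle\ge\beta_t-\tfrac52\tau\delta^2.$$
Summing from $\beta_0=1$ proves the claim. □

### C.3 FULL PROOF OF THEOREM 3

(a) Let $\delta=68\sqrt{\tau\kappa/H}$. If $H\le\tau$, then $\delta$ exceeds the diameter, which is at most 2, and there is nothing to prove. Otherwise $\lfloor H/(\tau+1)\rfloor\ge H/(4\tau)$.

Take a maximal subset of $\mathcal C$ with pairwise distances above $\delta$. It is a $\delta$-cover, so its size $n$ satisfies $\log n\ge\operatorname{Ent}_{\mathcal C}(\delta)$. By Lemma 3, each pair of distinct members has
$$\|T^H\|^2\le\exp\Big(-\frac{H\delta^2}{4\tau\cdot34^2}\Big)=e^{-\kappa}\le\frac{r^2}{2^{K+1}}.$$
Lemma 1 with $m=1$ gives $r^2\le r^2/2+2^{W+2K}/n$. Hence $\log n\le W+K+\kappa$.

(b) Put $\delta=\sqrt{(1-r)/(20\tau H)}$ and $\zeta=\sqrt{1-r}/(3(H+1))$. Let $\Theta$ consist of the centers of a smallest $\delta$-cover of $\mathcal C$, together with their negatives. Let $Z$ be a $\zeta$-net of the sphere with between $2^d$ and $(3/\zeta)^d$ points. Action $a$ applies $\theta_a$ and rounds to $Z$. Take $g(z)=z$, so that $N=d\le K$.

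For $\mathcal A\in\mathcal C$, choose $\theta$ and $Q$ so that $A'_a=Q\theta_aQ^\top$ satisfies $\frac1{kd}\sum_a\|A_a-A'_a\|_F^2\le\delta^2$. Encode $x$ by rounding $Q^\top x$, and take $D=Q$. The prediction is within $(H+1)\zeta$ of $A'_wx$. By Lemma 4, its root mean squared error is at most
$$\sqrt{5\tau H}\,\delta+(H+1)\zeta=\tfrac56\sqrt{1-r}.\qquad\square$$

### C.4 THE ENTROPY OF GENERIC FAMILIES

Let $h=d(d-1)/2$. For $0<\delta\le1$, the group $O(d)$ has an operator-norm $\delta$-net of size at most $(C/\delta)^h$ (Szarek, 1998).

**Lemma 5.** *Let $d\ge2$, and let $\mathcal C\subset O(d)^k$ have Haar measure at least $1/4$. For $0<\delta\le1$,*
$$(k-1)h\log(1/\delta)-Cd^2\le\operatorname{Ent}_{\mathcal C}(\delta)\le\big((k-1)h+d\big)\log(C/\delta).$$

*Proof.* For the upper bound, conjugate $A_1$ into real normal form. Cover its angles and signs with $(C/\delta)^d$ points, and use a net for each of the other $k-1$ actions.

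For the lower bound, we first estimate small balls in $O(d)$. Let $U$ be Haar and let $V\in O(d)$ be fixed. Given the earlier columns, each column $u$ of $U$ is uniform on the unit sphere of an $n$-dimensional subspace, with $n=d,\dots,1$. For any fixed $v$, the spherical-cap bound gives $\Pr[\|u-v\|\le t]\le(2t)^{n-1}$. Integrating, for $\mu>0$,
$$\mathbb E\,e^{-\mu\|u-v\|^2}\le(2/\sqrt\mu)^{n-1}\,\Gamma\big(\tfrac{n+1}2\big)\le\big(2\sqrt{d/\mu}\big)^{n-1}.$$
Multiply these bounds over the columns and take $\mu=d/s^2$. Markov's inequality gives
$$\Pr\big[\|U-V\|_F\le s\sqrt d\big]\le e^{d^2}(2s)^h.$$

Now suppose $\operatorname{dist}(\mathcal A,\mathcal A')\le\delta$. Replace the optimal $Q$ by the nearest point $\tilde Q$ of a $\delta$-net. Then every $a$ satisfies
$$\|A_a-\sigma\tilde QA'_a\tilde Q^\top\|_F\le3\sqrt k\,\delta\sqrt d.$$
By independence of the actions and a union bound over $(\sigma,\tilde Q)$, each $\delta$-ball has measure at most $2^{Cd^2}\delta^{(k-1)h}$. The lower bound follows. □

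*Proof of Corollary 2.* Theorem 3(b) with $\mathcal C=\mathcal T$ and Lemma 5 give an architecture with a linear readout and
$$W\le\tfrac12(k-1)h\log H+O(d^2+d\log H),\qquad K=O(d\log H).$$

Conversely, suppose $\Pr[R_H>r]\ge1/2$. For large $d$, the class $\mathcal T\cap\{R_H>r\}$ has measure at least $1/4$. The lower bound in Lemma 5 is trivial for $\delta>1$, so it holds at all scales. Theorem 3(a) therefore gives
$$W+2K\ge\tfrac12(k-1)h\log(H/\kappa)-Cd^2.\tag{7}$$

If $K>d^2\log H$, the size is already $\Omega(d^2\log H)$. Otherwise $\kappa\le2d^2\log H$. For $H\ge d^{2+\varepsilon}$ and large $d$, this gives $H/\kappa\ge H^{\varepsilon/4}$, and (7) yields $W+K=\Omega(d^2\log H)$.

If $\log H/\log d\to\infty$ and $K=o(d^2\log H)$, then $\log(H/\kappa)=(1-o(1))\log H$. In that case (7) matches the upper bound on $W$ to first order. □
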